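\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pprob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ptwo}{\mathcal P_2(\R^d)}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Ent}{\mathcal E}
\newcommand{\Cl}{\mathfrak H}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title[Lower bounds for convex regularization]
{The Price of Curvature:\\ Sharp Lower Bounds for Convex Regularization\\ of Policy Gradients}
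\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A regularizer that makes a population policy-gradient flow contract also biases its limit. Malo et al.\ proved convergence for every regularizer with enough curvature along generalized geodesics, so one might hope to obtain the same rate with less bias than under relative entropy. We determine how much can be gained for a Gaussian prior on $d$ parameters per unit, over all such regularizers with dense domain. If each unit acts through $k$ linear functions of its parameters at each input, the regularized optimum improves on that of relative entropy by at most a term of order $k/d$, and this order is attained. For arbitrary bounded Lipschitz features, no regularizer does asymptotically better than relative entropy at half the strength, and the factor one half is sharp. Corresponding bounds hold for the value of the learned policy. In every dimension we find the least possible cost of each Gaussian law. One regularizer attains all these costs, and on finite networks it is weight decay plus a constant. The proofs rest on two approximate converses of Talagrand's inequality for triangular transport.
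\end{abstract}
\maketitle

\section{Introduction}

A controller that must not exhaust a resource budget can be trained by charging a price for failure. When the policy is a wide network, training is modeled as a gradient flow of the law of its units. The priced objective is not convex in that law, and the convergence proofs we consider add a regularizer whose convexity outweighs the defect. The regularizer has a cost. It holds the learned law near a prior, and its value at a comparison law enters the bounds on utility and failure risk.

Leahy et al.\ \cite{leahy} regularize by relative entropy to the prior. Malo et al.\ \cite{malo} allow any regularizer that is convex along generalized geodesics, with a rate that depends on it only through its curvature. The divergences they exhibit are all at least as large as relative entropy. A smaller regularizer of the same curvature would improve their performance bounds at no loss of rate. For units with a scalar parameter there is one, namely half the squared Wasserstein distance to the prior, and it can be smaller than relative entropy by any factor. We ask what remains of this possibility when a unit has many parameters.

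\subsection{The problem}

Let the prior be $\Gamma=N(0,I_d)$, and write $\Ent(\mu)=\KL(\mu\|\Gamma)$. Let $\Cl_d$ be the class of regularizers that have curvature one, vanish at $\Gamma$ and have a dense domain (Definition~\ref{def:class}). It contains $\Ent$. At a given strength $\kappa$, all its members have the same guaranteed rate. For the unregularized objective $\Jc^0$, put
\begin{equation}\label{eq:J}
 J(\Hc,\kappa)=\inf_{\mu\in\Ptwo}\bigl[\Jc^0(\mu)+\kappa\Hc(\mu)\bigr].
\end{equation}
The problem is to find how small $\Hc(\mu)$ and $J(\Hc,\kappa)$ can be over $\Hc\in\Cl_d$. The regularizer may be nonlocal and nonsmooth, and it may be designed with full knowledge of the task.

\subsection{Contributions}

(1)~We show that relative entropy can imitate every regularizer in the class. Each law $\mu$ has a replacement $\mu'$ with $\Ent(\mu')\le\Hc(\mu)$ whose $k$-dimensional projections are all within $\sqrt{2k\Hc(\mu)/d}$ of those of $\mu$ (Theorem~\ref{thm:replace}). As $d\to\infty$, the least cost of producing a given marginal is therefore exactly its relative entropy (Corollary~\ref{cor:marginal}).

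(2)~We show that the cost at most doubles, asymptotically, if the replacement must match all bounded Lipschitz statistics (Theorem~\ref{thm:two}). We also find the least cost of every Gaussian law in every dimension, and that of every finite network up to a factor $1-1/d$ (Theorem~\ref{thm:gauss}).

(3)~We deduce limits on what a change of regularizer can do for the regularized optimum and for the learned policy (Corollaries~\ref{cor:objective} and~\ref{cor:learned}). A task with one decision shows that both the order $k/d$ and the factor two are sharp (Proposition~\ref{prop:sharp}).

\subsection{Relation to existing work}

The best earlier lower bound that we know for the whole class is $\Hc\ge\frac12W_2^2(\cdot,\Gamma)$, the growth inequality for strongly convex functionals \cite[Lemma~2.4.13]{ags}. It does not exclude a large advantage over relative entropy in any dimension. For $d\ge2$, Cavagnari et al.\ \cite{css} show that continuous geodesically convex functionals are convex along all couplings, and Parker \cite{parker} treats the differentiable case. Such a functional has a point mass among its minimizers if it has any \cite[Theorem~2.12]{dfn}. Hence no member of $\Cl_d$ is finite and continuous when $d\ge2$. Our results say how large the members must be.

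Several tools are borrowed. Talagrand \cite{talagrand} bounded the cost of the triangular (Knothe--Rosenblatt) coupling from above by relative entropy. Theorems~\ref{thm:replace} and~\ref{thm:two} are approximate converses, in which the basis is optimized. The triangular coupling is a limit of optimal couplings for degenerate weights \cite{cgs}, and we adapt that argument to generalized geodesics. On Wiener space, causal transport cost and relative entropy agree \cite{lassalle}, a fact tied to the F\"ollmer drift and the Bou\'e--Dupuis formula (see \cite{lehec}). These identities suggested our two proofs. The one-step estimate in Appendix~\ref{app:two} belongs to the theory of nearly Gaussian random projections \cite{df}. The functional in Theorem~\ref{thm:gauss} is known from dimensional transport inequalities \cite{bgg,eks}. What we add is its minimality.

Section~\ref{sec:model} fixes the setting, Sect.~\ref{sec:bounds} states the lower bounds, and Sect.~\ref{sec:policy} applies them to policies. Section~\ref{sec:scope} discusses their scope. The proofs are in Appendices~\ref{app:triangular}--\ref{app:policy}.

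\section{Policies and centered regularizers}\label{sec:model}

\subsection{Model and objective}

We use the model of \cite{malo}. The state $y_t$ of a controlled Markov process includes the remaining reserves $z_t$, and $\tau$ is the index of the first action that makes a reserve negative. The utility $u$ is bounded, with $u\le\bar u$ and $\bar u\ge0$. The barrier $B\ge0$ is infinite unless all reserves are positive. For a price $m>0$ and a discount $\beta\in(0,1)$, the clipped value and the geometric risk are
\[
 V_m=\E\sum_{t\ge0}\beta^t\max\{-m,\,u(y_t,a_t)-B(z_{t+1})\},\qquad
 q_\beta=\E[\beta^\tau;\tau<\infty].
\]
Fix an action reference $\rho(da\mid y)$. A law $\mu$ in $\Ptwo$, the laws with finite second moment, defines a score and a policy by
\[
 f_\mu(y,a)=\int\psi(y,a,x)\,\mu(dx),\qquad
 \pi_\mu(da\mid y)\propto e^{f_\mu(y,a)}\rho(da\mid y).
\]
With a weight $\eta\ge0$, the objective before parameter regularization is
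\[
 \Jc^0=-V_m+\eta\mathcal A,\qquad
 \mathcal A(\mu)=\E_{\pi_\mu}\sum_{t\le\tau}\beta^t\KL\bigl(\pi_\mu(\cdot\mid y_t)\,\|\,\rho(\cdot\mid y_t)\bigr).
\]

\begin{assumption}[Features]\label{ass:features}
The feature $\psi$ is measurable and is $C^2$ in $x$. Uniformly in $(y,a)$, we have $|\psi|\le L_0$, $|\nabla_x\psi|\le L_1$ and $\|\nabla_x^2\psi\|_{\rm op}\le L_2$, and the Hessian is uniformly continuous in $x$.
\end{assumption}

This is Assumption~1(a) of \cite{malo}, and it holds throughout. We call $m,\bar u,\beta,\eta,L_0,L_1,L_2$ the \emph{task constants}. The feature has \emph{rank $k$} if for each $(y,a)$ it depends on $x$ only through an orthogonal projection of rank at most $k$, which may vary with $(y,a)$. For an input map with $|\iota(y,a)|\le1$, the neuron $\tanh\langle x,\iota(y,a)\rangle$ has rank one, with bounds independent of $d$. A trained output weight, passed through a smooth bounded function, raises the rank to two.

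\begin{lemma}[Dependence on the score]\label{lem:score}
If $\|f_\mu-f_{\mu'}\|_\infty\le\delta$, then
\[
 |q_\beta(\mu)-q_\beta(\mu')|\le\frac{\delta}{2\sqrt{1-\beta}},\qquad
 |\Jc^0(\mu)-\Jc^0(\mu')|\le C_0\delta,\qquad
 C_0=\frac{m+\bar u+4\eta L_0}{2(1-\beta)^{3/2}}.
\]
\end{lemma}

\subsection{The class of regularizers}

A functional $\phi$ on $\Ptwo$ is \emph{$\lambda$-convex along generalized geodesics} \cite[Definition~9.2.4]{ags} if the following holds for all $\Xi,\mu_0,\mu_1$ in its domain. There are random vectors $Z,X_0,X_1$ with these laws such that $(Z,X_0)$ and $(Z,X_1)$ are optimal couplings for $W_2$, and the law $\mu_t$ of $(1-t)X_0+tX_1$ satisfies
\begin{equation}\label{eq:convex}
 \phi(\mu_t)\le(1-t)\phi(\mu_0)+t\phi(\mu_1)-\tfrac\lambda2t(1-t)\E|X_1-X_0|^2,\qquad t\in[0,1].
\end{equation}
The law $\Xi$ is the \emph{base}.

\begin{definition}[Centered regularizer]\label{def:class}
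The class $\Cl_d$ consists of the narrowly lower semicontinuous functionals $\Hc:\Ptwo\to[0,\infty]$ that are $1$-convex along generalized geodesics, vanish at $\Gamma$ and are finite on a $W_2$-dense set.
\end{definition}

In the terms of \cite{malo}, these regularizers are admissible with curvature one. For the prior $\Gamma$, all the divergences considered there belong to $\Cl_d$ \cite[Propositions~7 and~10]{malo}. A prior $N(x_0,\sigma^2I)$ and a curvature $\lambda>0$ reduce to this case by an affine change of parameters and division by $\lambda\sigma^2$.

We use the following result of \cite[Theorem~8 and its proof]{malo}. There is a threshold $C_*$, depending only on the task constants, such that $\Jc^0+\kappa\Hc$ is $(\kappa-C_*)$-convex along generalized geodesics for every $\Hc\in\Cl_d$. For $\kappa>C_*$ this objective has a unique minimizer, and its gradient flow converges to the minimizer at the exponential rate $\kappa-C_*$.

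\section{Lower bounds for every regularizer}\label{sec:bounds}

\subsection{The triangular cost}

Fix an orthonormal basis, and write $x_i$ for coordinates and $x_{<i}=(x_1,\dots,x_{i-1})$. Let $\Gamma_n$ denote the standard Gaussian law in dimension $n$. For $\mu\in\Ptwo$, let $T_i(x_{<i},\cdot)$ be the nondecreasing map that sends $\Gamma_1$ to the conditional law under $\mu$ of the $i$th coordinate given $x_{<i}$. The \emph{triangular coupling} is
\begin{equation}\label{eq:triangular}
 X\sim\Gamma,\qquad Y_i=T_i(Y_{<i},X_i),\qquad i=1,\dots,d,
\end{equation}
so that $Y\sim\mu$. We define the \emph{triangular cost} as
\[
 \Kc(\mu)=\sup\ \tfrac12\E|Y-X|^2,
\]
with the supremum over all ordered orthonormal bases.

\begin{proposition}[Curvature bounds the triangular cost]\label{prop:triangular}
Let $\phi$ be $\lambda$-convex along generalized geodesics, with $\lambda>0$ and a dense domain that contains $\Gamma$ and $\mu$. If $\Gamma$ or $\mu$ minimizes $\phi$, then $|\phi(\mu)-\phi(\Gamma)|\ge\lambda\Kc(\mu)$. In particular, $\Hc\ge\Kc$ for every $\Hc\in\Cl_d$.
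\end{proposition}

The proof takes elongated Gaussian laws as bases. It remains to bound $\Kc$ from below, and the freedom to choose the basis is what makes this possible.

\subsection{Replacement at no greater cost}

No inequality $\Kc\ge c\,\Ent$ with $c>0$ can hold, since $\Kc$ is finite on point masses. We must allow a change of the law.

\begin{theorem}[Replacement]\label{thm:replace}
For every $\mu\in\Ptwo$ there are a law $\mu'$ and a coupling $(Y,Y')$ of $\mu$ and $\mu'$ such that
\begin{equation}\label{eq:replace}
 \Ent(\mu')+\frac d2\,\bigl\|\E(Y-Y')(Y-Y')^{\top}\bigr\|_{\rm op}\le\Kc(\mu)\le\Hc(\mu)
 \qquad\text{for all }\Hc\in\Cl_d.
\end{equation}
\end{theorem}

The vector $Y-Y'$ need not be short, but its second moment is spread over the directions. The same operator norm defines the subspace robust distance of \cite{paty}. Since $\mu'$ depends only on $\mu$, one replacement serves all tasks and all features.

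\begin{corollary}[The least cost of a marginal]\label{cor:marginal}
For $\nu\in\mathcal P_2(\R^k)$, let $c_d(\nu)$ be the infimum of $\Hc(\mu)$ over $\Hc\in\Cl_d$ and over laws $\mu$ whose first $k$ coordinates have law $\nu$. Then
\[
 \lim_{d\to\infty}c_d(\nu)=\KL(\nu\|\Gamma_k),
\]
also when the right side is infinite.
\end{corollary}

For $d=k=1$ the least cost is $\frac12W_2^2(\nu,\Gamma_1)$. Additional parameters raise it to relative entropy, even if no feature uses them.

\subsection{Replacement for all Lipschitz statistics}

A feature that depends on all coordinates, for instance through $|x|$, can tell $\mu$ from the law $\mu'$ of Theorem~\ref{thm:replace}. The next result covers such features. Write $\|\mu-\mu'\|_{\rm BL}$ for the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz functions with $|f|\le1$.

\begin{theorem}[The factor two]\label{thm:two}
For all $L,\varepsilon>0$ there is $d_0=d_0(L,\varepsilon)$ with the following property. If $d\ge d_0$ and $\mu\in\Ptwo$, then some law $\mu'$ satisfies
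\begin{equation}\label{eq:two}
 \tfrac12\Ent(\mu')+L\|\mu-\mu'\|_{\rm BL}\le\Kc(\mu)+\varepsilon\le\Hc(\mu)+\varepsilon
 \qquad\text{for all }\Hc\in\Cl_d.
\end{equation}
\end{theorem}

The constant has a simple origin. In a random basis, a bounded statistic responds to each coordinate almost entirely through its mean and variance. A shift of the mean by $s$ costs $s^2/2$ in both transport and relative entropy. A small change $s$ of the standard deviation costs $s^2/2$ in transport and about $s^2$ in relative entropy. This reasoning fails for the last coordinates, where a singular law can carry most of its cost. Appendix~\ref{app:two} treats them by a separation of scales.

\subsection{The cheapest regularizer on Gaussian laws}

Let $h(\mu)$ be the differential entropy, with $h(\mu)=-\infty$ if $\mu$ has no density. Define
\begin{equation}\label{eq:Hstar}
 \Hc_*(\mu)=\frac12\int|x|^2d\mu+\frac d2-d\,N(\mu),\qquad
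 N(\mu)=\exp\Bigl(\frac{h(\mu)-h(\Gamma)}d\Bigr).
\end{equation}

\begin{theorem}[Exact costs]\label{thm:gauss}
The functional $\Hc_*$ belongs to $\Cl_d$, and $\Hc_*\le\Ent$. Moreover:
\begin{enumerate}
\item[(i)] For every nondegenerate Gaussian law $\mu=N(x_0,\Sigma)$,
\[
 \min_{\Hc\in\Cl_d}\Hc(\mu)=\Hc_*(\mu)=\tfrac12\bigl(|x_0|^2+\operatorname{tr}\Sigma+d\bigr)-d(\det\Sigma)^{1/(2d)}.
\]
\item[(ii)] For every finitely supported $\mu$ and every $\Hc\in\Cl_d$,
\[
 \Hc(\mu)\ge\Bigl(1-\frac1d\Bigr)\Hc_*(\mu),\qquad \Hc_*(\mu)=\frac12\int|x|^2d\mu+\frac d2.
\]
\end{enumerate}
\end{theorem}

By (ii), a finite network costs at least $(d-1)/2$, however wide it is and however well it approximates the prior. The functional $\Hc_*$ also shows that the coefficient $d/2$ in \eqref{eq:replace} cannot be raised to $d$. For $\mu=\delta_0$ the left side would then be at least $\Ent(\mu')+\int|x|^2d\mu'\ge\frac d2\log3$, whereas $\Hc_*(\delta_0)=d/2$.

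\section{Consequences for value and failure risk}\label{sec:policy}

\subsection{Comparison laws and the regularized optimum}

The performance bounds of \cite[Theorem~3 and Proposition~4(iv)]{malo} charge $\kappa\Hc(\mu)$ to a comparison law $\mu$. The following result limits what a different regularizer can save.

\begin{corollary}[Regularized optimum]\label{cor:objective}
Let $\Hc\in\Cl_d$ or $\Hc=\Kc$, and let $\kappa>0$.
\begin{enumerate}
\item[(i)] Suppose the feature has rank $k$. For every $\mu$ there is $\mu'$ with $\Ent(\mu')\le\Hc(\mu)$ and
\[
 \|f_\mu-f_{\mu'}\|_\infty\le L_1\sqrt{\frac{2k\Hc(\mu)}d},\qquad
 |q_\beta(\mu)-q_\beta(\mu')|\le L_1\sqrt{\frac{k\Hc(\mu)}{2(1-\beta)d}}.
\]
Furthermore,
\begin{equation}\label{eq:gap}
 J(\Hc,\kappa)\ge J(\Ent,\kappa)-\frac{C_0^2L_1^2}{2\kappa}\,\frac kd.
\end{equation}
\item[(ii)] For any feature and any $\varepsilon>0$, we have $J(\Hc,\kappa)\ge J(\Ent,\kappa/2)-\varepsilon$ once $d$ exceeds a bound that depends only on $\varepsilon$, $\kappa$ and the task constants.
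\end{enumerate}
\end{corollary}

Both parts hold at every strength, including strengths below the threshold.

\subsection{The learned policy}

A regularizer with a worse optimum in \eqref{eq:J} could still select a better policy. For $\kappa>C_*$, let $\mu^*$ be the limit of the gradient flow, and define the \emph{gain} over the prior by
\[
 g(\Hc,\kappa)=\Jc^0(\Gamma)-\Jc^0(\mu^*).
\]
For $\eta=0$, this is the increase in clipped value achieved by training.

\begin{corollary}[Gain at a given rate]\label{cor:learned}
There is a constant $C$, depending only on the task constants, such that the following holds for $\Hc\in\Cl_d$ and $\kappa>C_*$. If the feature has rank $k$, then
\[
 g(\Hc,\kappa)\le g(\Ent,\kappa)+\frac{2C_0^2L_1^2}{\kappa}\,\frac kd+\frac C{\kappa^2}.
\]
For any feature and any $\varepsilon>0$, we have $g(\Hc,\kappa)\le2g(\Ent,\kappa)+C\kappa^{-2}+\varepsilon$ once $d$ exceeds a bound that depends only on $\varepsilon$, $\kappa$ and the task constants.
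\end{corollary}

The leading term of $g(\Ent,\kappa)$ is of order $1/\kappa$, by \eqref{eq:expansion} below. The corollary therefore compares the gains to leading order in the strength.

\subsection{A task that attains the bounds}

\begin{example}[One risky decision]\label{ex:task}
Let $u=0$, $\eta=0$ and $\beta=1/2$. There is one undiscounted budget of size $1$, and the price satisfies $m\ge2B(1)$. The actions are $0$ and $1$, with a uniform reference. At time zero, action $0$ consumes two units. Nothing else consumes the resource. Let $P$ project onto the first $k$ coordinates. For $L_0\ge1$, set
\[
 \psi(y,a,x)=a\varphi(x),\qquad \varphi=L_0\tanh(R/L_0),\qquad R(x)=\sqrt{1+|Px|^2}-\sqrt{1+k}.
\]
Assumption~\ref{ass:features} holds with $L_1=1$ and $L_2=2$. Put $S(c)=1/(1+e^{-c})$ and $D=2(m-B(1))\in[m,2m]$. Then
\[
 q_\beta(\mu)=1-S\Bigl(\int\varphi\,d\mu\Bigr),\qquad \Jc^0(\mu)=2B(1)+Dq_\beta(\mu).
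\]
The gain is thus $D$ times the reduction in failure risk.
\end{example}

\begin{proposition}[Sharpness]\label{prop:sharp}
In Example~\ref{ex:task}, the following statements hold.
\begin{enumerate}
\item[(i)] Let $L_0=1$. There are absolute constants $c,C>0$ such that, for $1\le k\le d$ and $\kappa\ge Cm$,
\[
 c\,\frac{m^2}\kappa\,\frac kd\le J(\Ent,\kappa)-\inf_{\Hc\in\Cl_d}J(\Hc,\kappa)\le\frac{m^2}\kappa\,\frac kd.
\]
\item[(ii)] Let $k=d$ and $\theta>1/2$. There are $L_0$ and $c>0$ such that, for each sufficiently large $\kappa$ and then all sufficiently large $d$,
\[
 J(\Hc_*,\kappa)\le J(\Ent,\theta\kappa)-\frac c\kappa,\qquad
 g(\Hc_*,\kappa)\ge\frac{g(\Ent,\kappa)}\theta+\frac c\kappa.
\]
\end{enumerate}
\end{proposition}

Both parts apply at strengths above the threshold, so the bounds are sharp within the range of the convergence theorem.

\section{Choice of regularizer, scope and conclusion}\label{sec:scope}

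\subsection{Which regularizer to prefer}

For ordinary neurons with many weights, a search for a less biased regularizer of the same curvature can improve the regularized optimum only by a term of order $1/d$. The advantage of $\Hc_*$ in Example~\ref{ex:task} comes from a common change of scale in many coordinates, which a feature of small rank hardly detects.

\subsection{Scope of the guarantees}

We treat isotropic Gaussian priors. The proofs use both rotation invariance and independence, and they do not cover other log-concave priors. Some assumption on the domain is needed, since $\frac12W_2^2(\cdot,\Gamma)$ is $1$-convex when restricted to a single geodesic from $\Gamma$. Theorem~\ref{thm:two} gives no useful estimate of $d_0$. We do not claim that $\Hc_*$ is the least regularizer at every law, and the exact least cost of a general law in a fixed dimension is not determined here. Finally, we compare regularizers at equal guaranteed rates. Their actual rates may differ.

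\subsection{Conclusion}

Convexity along generalized geodesics is defined by transport alone. In high dimension it nevertheless imposes an entropy cost. Up to a change of law that the policy hardly detects, the cost is the full relative entropy for features of small rank, and at least half of it for all features allowed in \cite{malo}. Neither constant can be improved.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the triangular bound and the replacement theorem}\label{app:triangular}

We use Sion's minimax theorem \cite{sion} in the following form. Suppose a real function is convex and lower semicontinuous in a variable that ranges over a compact convex set, and affine and continuous in a variable that ranges over a convex set. Then the minimum in the first variable and the supremum in the second can be exchanged. The functional $\Ent$ is convex under mixtures, and its sublevel sets are narrowly compact subsets of $\Ptwo$.

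\begin{proof}[Proof of Proposition~\ref{prop:triangular}]
Fix a basis. For $\epsilon\in(0,1)$ put $D_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{d-1})$. Choose bases $\Xi_j$ in the domain that converge in $W_2$ to $N(0,D_\epsilon^2)$, and apply \eqref{eq:convex} with endpoints $\Gamma$ and $\mu$. Bound its left side below by $\min\phi$, and let $t$ tend to the minimizing endpoint. This gives
\begin{equation}\label{eq:growth}
 \tfrac\lambda2\E|X_1-X_0|^2\le|\phi(\mu)-\phi(\Gamma)|.
\end{equation}
Along a subsequence, the triples converge in law to some $(Z,X,Y^\epsilon)$. Optimality of couplings passes to the limit \cite[Proposition~7.1.3]{ags}, and so does \eqref{eq:growth}. The only optimal coupling of $N(0,D_\epsilon^2)$ and $\Gamma$ is $Z=D_\epsilon X$. Hence $(X,Y^\epsilon)$ maximizes $\sum_i\epsilon^{i-1}\E X_iY_i^\epsilon$ among the couplings of $\Gamma$ and $\mu$.

We show that every limit $(X,Y^0)$ as $\epsilon\to0$ is the triangular coupling $(X,Y)$. The argument follows \cite{cgs}. Because $\Gamma$ is a product law, no assumption on the atoms of $\mu$ is needed. Fix $i$. Let $(X_{<i},\widetilde Y_{<i})$ have the law of $(X_{<i},Y^\epsilon_{<i})$ and be independent of $(X_i,\dots,X_d)$. Continue by $\widetilde Y_l=T_l(\widetilde Y_{<l},X_l)$ for $l\ge i$. Then $\widetilde Y\sim\mu$ and $\E X_i\widetilde Y_i=\E X_iY_i$. When we compare the weighted sums for $Y^\epsilon$ and $\widetilde Y$, the first $i-1$ terms cancel. Dividing by $\epsilon^{i-1}$ gives $\E X_iY^\epsilon_i\ge\E X_iY_i-O(\epsilon)$. The marginals are fixed, so the products are uniformly integrable and
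\begin{equation}\label{eq:corr}
 \E X_iY^0_i\ge\E X_iY_i.
\end{equation}

Construct $Y$ from the vector $X$ of the limit coupling, and suppose inductively that $Y^0_{<i}=Y_{<i}$. Given $Y_{<i}$, the variable $X_i$ has law $\Gamma_1$, and $Y^0_i$ has the same conditional law as $Y_i$. On the line, the monotone coupling is the unique maximizer of the correlation. Thus \eqref{eq:corr} forces $Y^0_i=Y_i$. It follows that \eqref{eq:growth} holds for $(X,Y)$, and we take the supremum over bases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replace}]
Let $Q$ be a positive semidefinite matrix of trace one. There is an orthonormal basis in which $Q_{ii}=1/d$ for all $i$. Indeed, a unit vector with $\langle Qe,e\rangle=1/d$ exists by the intermediate value theorem, and we repeat the choice in its orthogonal complement. Take the triangular coupling in this basis, and put
\[
 b_i=\E[Y_i\mid X_{<i}],\qquad Y'=X+b,\qquad v=Y-Y'.
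\]
The variable $v_i$ is a function of $X_1,\dots,X_i$ with zero conditional mean given $X_{<i}$. Therefore $\E v_iv_l=0$ for $i\ne l$, and $\E b_iv_i=0$. The vectors $X_{<i}$ and $Y'_{<i}$ determine each other, so $Y_i'$ has conditional law $N(b_i,1)$ given $Y'_{<i}$. By the chain rule, the law $\mu'$ of $Y'$ has $\Ent(\mu')=\frac12\E|b|^2$. Consequently
\begin{equation}\label{eq:Q}
 \Ent(\mu')+\tfrac d2\E\langle Q(Y-Y'),Y-Y'\rangle
 =\tfrac12\E|b|^2+\tfrac12\E|v|^2=\tfrac12\E|Y-X|^2\le\Kc(\mu).
\end{equation}

The couplings with first marginal $\mu$ and second marginal in $\{\Ent\le\Kc(\mu)\}$ form a convex, narrowly compact set. On this set, the left side of \eqref{eq:Q} is finite, convex and lower semicontinuous. It is affine in $Q$. By the minimax theorem, one coupling satisfies the bound for all $Q$. The supremum over $Q$ gives the operator norm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marginal}]
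The choice $\Hc=\Ent$ and $\mu=\nu\otimes\Gamma_{d-k}$ gives $c_d(\nu)\le\KL(\nu\|\Gamma_k)$. Projecting the coupling in \eqref{eq:replace} gives
\[
 c_d(\nu)\ge\inf_{\nu'}\Bigl[\KL(\nu'\|\Gamma_k)+\frac d{2k}W_2^2(\nu,\nu')\Bigr].
\]
Along any subsequence on which the right side is bounded, its near-minimizers converge to $\nu$. Lower semicontinuity of relative entropy completes the proof.
\end{proof}

\section{Proof of the factor two}\label{app:two}

We reveal the coordinates of a random basis one at a time. The first lemma controls a step at which many coordinates remain. The second controls the last coordinates.

\subsection{One coordinate}

\begin{lemma}\label{lem:step}
Let $n\ge14$. Let $F:\R^n\to[1/M,M]$ be continuous with $\int F\,d\Gamma_n=1$, and let $e$ be uniform on the unit sphere. With $\Gamma_{e^\perp}$ the standard Gaussian law on $e^\perp$, put $G(x)=\int F(xe+z)\,\Gamma_{e^\perp}(dz)$. Then
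\[
 \E_e\int\sup_{w\in\R}\Bigl[\frac12\log G(x+w)-\frac{w^2}2\Bigr]\Gamma_1(dx)\le Cn^{-9/8},
\]
where $C$ depends only on $M$.
\end{lemma}

\begin{proof}
Constants depend only on $M$, and norms of functions are Gaussian norms. Let $H_p$ be the orthonormal Hermite polynomials. Write
\[
 G=1+\ell+r,\qquad \ell=c_1H_1+c_2H_2,\qquad r=\sum_{p\ge3}c_pH_p,
\]
and put $\alpha^2=c_1^2+c_2^2$ and $\zeta^2=\sum_{p\ge3}p^3c_p^2$. Since $\int G^2d\Gamma_1\le M$, we have $\alpha^2\le M$.

\emph{The coefficients.} Let $F_p$ be the component of $F$ in the $p$th Wiener chaos, so that $\sum_p\|F_p\|_2^2\le M$. With $H_p^e=H_p(\langle\cdot,e\rangle)$, we have $c_p=\langle F_p,H_p^e\rangle$ and $\langle H_p^e,H_p^{e'}\rangle=\langle e,e'\rangle^p$. Let $e'$ be an independent copy of $e$. Then $s=\langle e,e'\rangle^2$ has the law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. The operator $\E_e[H_p^e\otimes H_p^e]$ has Hilbert--Schmidt norm $(\E s^p)^{1/2}$, and hence
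\[
 \E_ec_p^2\le\|F_p\|_2^2\,(\E s^p)^{1/2}.
\]
For $p\ge3$ we have $p^6s^p\le Cs^3(1-s)^{-6}$. By the beta integral, the right side has expectation at most $Cn^{-3}$ for $n\ge14$. Summation gives
\begin{equation}\label{eq:high}
 \E_e\zeta^2\le Cn^{-3/2}.
\end{equation}
Next, $c_1=\langle b,e\rangle$ and $c_2=\langle Qe,e\rangle$, where $|b|=\|F_1\|_2$ and $Q$ is symmetric with Hilbert--Schmidt norm $\|F_2\|_2$. The absolute eigenvalues of $Q$ sum to at most $\sqrt{Mn}$, and a squared coordinate of $e$ has $L^6$ norm at most $C/n$. Minkowski's inequality gives
\begin{equation}\label{eq:low}
 \E_e\alpha^6\le Cn^{-3}.
\end{equation}

\emph{The value without a move.} We have $|G-1|\le M$ and $|G-1|\le2\max\{|\ell|,|r|\}$, so $|G-1|^3\le C(|\ell|^3+r^2)$. From $\log(1+t)\le t-t^2/2+t^3/3$ we obtain
\begin{equation}\label{eq:stay}
 \frac12\int\log G\,d\Gamma_1\le-\frac{\alpha^2}4+C(\alpha^3+\zeta^2).
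\end{equation}

\emph{The gain from a move.} Put
\[
 \Delta(x)=\sup_w\Bigl[\frac12\log\frac{G(x+w)}{G(x)}-\frac{w^2}2\Bigr].
\]
Then $0\le\Delta\le\log M$, and the supremum can be restricted to $|w|\le U=\sqrt{2\log M}$. We use $H_p'=\sqrt p\,H_{p-1}$ and Cram\'er's inequality $|H_p(x)|\le e^{x^2/4}$ \cite{indritz}. With Cauchy--Schwarz, they give
\[
 r^*(x):=\sup_{|w|\le U}|r'(x+w)|\le C\zeta e^{(|x|+U)^2/4}.
\]
Let $\vartheta=n^{-1/4}$, and suppose that $M\alpha\le\vartheta$. Since $\log t\le t-1$ and $\ell(x+w)-\ell(x)=\ell'(x)w+c_2w^2/\sqrt2$,
\[
 \frac12\log\frac{G(x+w)}{G(x)}\le\frac{|w|}2\Bigl(\frac{|\ell'(x)|}{G(x)}+Mr^*(x)\Bigr)+\frac{\vartheta w^2}2.
\]
We maximize over $w$ and apply Young's inequality to get
\[
 \Delta(x)\le(1+C\vartheta)\frac{\ell'(x)^2}{8G(x)^2}+\frac C\vartheta\,r^*(x)^2.
\]
We use this bound for $|x|\le x_n=2\sqrt{\log n}$. The remaining set has $\Gamma_1$-measure at most $2n^{-2}$. For the second term,
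\[
 \int_{|x|\le x_n}(r^*)^2d\Gamma_1\le C\zeta^2x_ne^{Ux_n}\le Cn^{1/8}\zeta^2.
\]
For the first term, $\int(\ell')^2d\Gamma_1=c_1^2+2c_2^2\le2\alpha^2$. Hence
\[
 \int\frac{(\ell')^2}{G^2}\,d\Gamma_1\le2\alpha^2+C\|\ell'\|_4^2\|G-1\|_2
 \le2\alpha^2+C\alpha^2(\alpha+\zeta)\le2\alpha^2+C(\alpha^3+\zeta^2).
\]
When we add \eqref{eq:stay}, the terms $\alpha^2/4$ cancel, and
\[
 \int\bigl(\tfrac12\log G+\Delta\bigr)d\Gamma_1\le C\bigl(n^{-1/4}\alpha^2+\alpha^3+n^{3/8}\zeta^2+n^{-2}\bigr).
\]
By \eqref{eq:high} and \eqref{eq:low}, the right side has expectation at most $Cn^{-9/8}$. The event $M\alpha>\vartheta$ has probability at most $Cn^{-3/2}$ by \eqref{eq:low}, and on it the left side is at most $\frac12\log M$.
\end{proof}

\subsection{The last coordinates}

\begin{lemma}\label{lem:flat}
Fix $j\ge1$ and $K,L>0$. Let $Z\sim\Gamma_n$, and let $E$ be an independent uniformly random $j$-dimensional subspace of $\R^n$. As $n\to\infty$,
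\[
 \E\sup_{w\in E,\ |w|\le K}|f(Z+w)-f(Z)|\longrightarrow0,
\]
uniformly over $L$-Lipschitz functions $f$ on $\R^n$.
\end{lemma}

\begin{proof}
Let $\sigma^2$ be the variance of $z\mapsto f(P_{E^\perp}Z+z)$ under the standard Gaussian law on $E$. The Gaussian Poincar\'e inequality and independence give
\[
 \E\sigma^2\le\E|P_E\nabla f(Z)|^2\le L^2j/n.
\]
By the Arzel\`a--Ascoli theorem, $L$-Lipschitz functions on $\R^j$ whose Gaussian variances tend to zero have oscillations tending to zero on every fixed ball. The law of $|P_EZ|$ does not depend on $n$. The supremum in the statement therefore tends to zero in probability, uniformly in $f$. It is bounded by $LK$, which gives the claim.
\end{proof}

\subsection{Combining the steps}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We first prove that, for large $d$, every $L$-Lipschitz $f$ with $|f|\le L$ satisfies
\begin{equation}\label{eq:dual}
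 \int f\,d\mu\le\frac12\log\int e^{2f}d\Gamma+\Kc(\mu)+\varepsilon.
\end{equation}
This is immediate if $\Kc(\mu)>2L$, so assume $\Kc(\mu)\le2L$.

Let $(e_1,\dots,e_d)$ be a uniformly random orthonormal basis. Given the basis, let $(X,Y)$ be the triangular coupling, with $X_i=\langle X,e_i\rangle$ and $Y_i=\langle Y,e_i\rangle$. The conditional law of $Y$ is always $\mu$, so $Y$ is independent of the basis. The numbers $\omega_i=\E(Y_i-X_i)^2$ satisfy $\sum_i\omega_i\le2\Kc(\mu)\le4L$.

\emph{The first $d-n$ coordinates.} Let $\mathcal F_i$ be generated by $e_l$ and $Y_l$ for $l\le i$. Let $\Gamma^{(i)}$ be the standard Gaussian law on the affine space $\{x:\langle x,e_l\rangle=Y_l,\ l\le i\}$, centered at $\sum_{l\le i}Y_le_l$. Put
\[
 \Psi_i=\frac12\log\int e^{2f}d\Gamma^{(i)}.
\]
Given $\mathcal F_{i-1}$, the vectors $e_i,\dots,e_d$ form a uniformly random basis of the remaining directions, because $Y$ is independent of the basis. By \eqref{eq:triangular}, $X_i$ is standard normal and independent of $\mathcal F_{i-1}$ and $e_i$. Moreover $\Psi_i-\Psi_{i-1}=\frac12\log G(Y_i)$, where $G$ is the function of Lemma~\ref{lem:step} for the normalized restriction of $e^{2f}$, with $M=e^{4L}$. Taking $w=Y_i-X_i$ in that lemma gives
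\[
 \E[\Psi_i-\Psi_{i-1}]\le\tfrac12\omega_i+C(d-i+1)^{-9/8}\qquad\text{if }d-i+1\ge14.
\]
For $14\le n\le d$, set $Z=\sum_{i\le d-n}Y_ie_i+\sum_{i>d-n}X_ie_i$. Given $\mathcal F_{d-n}$ and the whole basis, $Z$ has law $\Gamma^{(d-n)}$. Jensen's inequality and summation give
\begin{equation}\label{eq:first}
 \E f(Z)\le\E\Psi_{d-n}\le\frac12\log\int e^{2f}d\Gamma+\Kc(\mu)+C_Ln^{-1/8},
\end{equation}
where $C_L$ depends only on $L$.

\emph{The choice of $n$.} Put $\delta=\varepsilon/(4L)$, and choose $K$ with $8L^2/K^2\le\varepsilon/4$. Let $p\ge4L/\delta^2$ be an integer, and choose $n_1\ge14$ with $C_Ln_1^{-1/8}\le\varepsilon/4$. Then choose $n_1<n_2<\dots<n_{p+1}$ so that the expectation in Lemma~\ref{lem:flat} is at most $\varepsilon/4$ for each pair $(j,n)=(n_l,n_{l+1})$. Set $d_0=n_{p+1}$. This number depends only on $L$ and $\varepsilon$. For $d\ge d_0$, one of the $p$ pairs satisfies
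\[
 \sum_{d-n<i\le d-j}\omega_i\le\frac{4L}p\le\delta^2.
\]

\emph{The last $n$ coordinates.} For this pair, write $Y=Z+w'+w''$, where $w''$ is the component of $Y-Z$ in $E=\operatorname{span}\{e_i:i>d-j\}$. Then $\E|w'|\le\delta$ and $\Pprob(|w''|>K)\le4L/K^2$. Given $\mathcal F_{d-n}$, the pair $(Z,E)$ is distributed as in Lemma~\ref{lem:flat}. Hence
\[
 \E f(Y)-\E f(Z)\le L\delta+2L\cdot\frac{4L}{K^2}+\frac\varepsilon4\le\frac{3\varepsilon}4.
\]
Together with \eqref{eq:first}, this proves \eqref{eq:dual}.

Finally, the Gibbs variational formula gives
\[
 \min_{\mu'}\Bigl[\frac12\Ent(\mu')-\int f\,d\mu'\Bigr]=-\frac12\log\int e^{2f}d\Gamma,
\]
and the minimizer lies in the compact convex set $\{\Ent\le4L\}$. We apply the minimax theorem to $\frac12\Ent(\mu')+\int f\,d(\mu-\mu')$ on this set. Then \eqref{eq:dual} yields \eqref{eq:two}.
\end{proof}

\section{Proof of the exact costs}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
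Put $m_2=\int|x|^2d\mu$ and $z=(h(\mu)-h(\Gamma))/d$. When $z$ is finite,
\begin{equation}\label{eq:difference}
 dz=\tfrac12(m_2-d)-\Ent(\mu),\qquad \Ent(\mu)-\Hc_*(\mu)=d(e^z-1-z).
\end{equation}
Thus $\Hc_*\le\Ent$ and $\Hc_*(\Gamma)=0$. A Gaussian law maximizes entropy at a given second moment, so $N(\mu)\le\sqrt{m_2/d}$ and $\Hc_*\ge\frac12(\sqrt{m_2}-\sqrt d)^2$. In particular, $m_2$ is bounded on sublevel sets of $\Hc_*$.

On sets where $m_2$ is bounded, $h$ is narrowly upper semicontinuous. Indeed, up to a constant, it is the continuous functional $\int|x|\,d\mu$ minus the relative entropy to the law with density proportional to $e^{-|x|}$. It follows that $\Hc_*$ is narrowly lower semicontinuous. It is finite everywhere.

The functional $m_2/2$ satisfies \eqref{eq:convex} with $\lambda=1$ for every coupling. It remains to prove that $N$ is concave along generalized geodesics. Suppose first that the base and both endpoints have finite entropy, and let $\mathbf t_0,\mathbf t_1$ be the optimal maps from $\Xi$. The change of variables in \cite[proof of Proposition~9.3.9]{ags} gives
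\[
 N(\mu_t)=N(\Xi)\exp\int\log\Bigl[\det\bigl((1-t)\nabla\mathbf t_0+t\nabla\mathbf t_1\bigr)^{1/d}\Bigr]d\Xi.
\]
The function $\det^{1/d}$ is concave on positive definite matrices, and the geometric mean is increasing and concave. Hence $N(\mu_t)$ is concave in $t$. In general, approximate the base and each endpoint with $N=0$ by laws of finite entropy in $W_2$. Along a subsequence, the triples converge in $W_2$ to one with the required optimal marginals. The concavity inequality passes to the limit because $N$ is nonnegative and upper semicontinuous. Thus $\Hc_*\in\Cl_d$.

(i) We use the geometric mean decomposition \cite{gmd}. Choose a unit vector $e_1$ with $\langle\Sigma e_1,e_1\rangle=(\det\Sigma)^{1/d}$. The conditional covariance on $e_1^\perp$ then has determinant $(\det\Sigma)^{(d-1)/d}$. By induction, there is a basis in which every successive conditional variance equals $(\det\Sigma)^{1/d}$. In this basis, $\E X_iY_i=(\det\Sigma)^{1/(2d)}=N(\mu)$ for all $i$. Therefore $\frac12\E|Y-X|^2=\Hc_*(\mu)$, and Proposition~\ref{prop:triangular} applies.

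(ii) For almost every $e_1$, the first coordinate separates the atoms of $\mu$. Then $Y$ is a function of $X_1$, and
\[
 2\Kc(\mu)\ge\sum_{i\ge2}\bigl(\E Y_i^2+1\bigr).
\]
The average of the right side over $e_1$ is $(1-1/d)(m_2+d)$.
\end{proof}

\section{Proofs of the policy results}\label{app:policy}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We use the trajectory argument of \cite[Appendix~C]{malo}. Along the segment between the scores, the second derivative of the log normalizer is a variance and is at most $\delta^2$. The relative entropy between the policies is therefore at most $\delta^2/2$ in each state. Let $\mathcal T$ be an independent time with $\Pprob(\mathcal T\ge t)=\beta^t$. By the chain rule and Pinsker's inequality, the probabilities of any event determined through action $\mathcal T$ and its outcome differ by at most $\delta/(2\sqrt{1-\beta})$.

Now $q_\beta=\Pprob(\tau\le\mathcal T)$, and $(1-\beta)V_m$ is the mean reward at time $\mathcal T$, where rewards lie in $[-m,\bar u]$. Similarly, $(1-\beta)\mathcal A$ is the mean of the statewise relative entropy to $\rho$ at time $\mathcal T$, multiplied by the indicator of $\mathcal T\le\tau$. That relative entropy lies in $[0,2L_0]$. Its derivative along the segment is the covariance of the score with $f_{\mu'}-f_\mu$, so it changes by at most $L_0\delta$. Adding these bounds gives $C_0$.
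\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:objective}]
(i) Take the coupling of Theorem~\ref{thm:replace}, and let $s$ be the operator norm in \eqref{eq:replace}. Every projection $P$ of rank at most $k$ has $\E|P(Y-Y')|^2\le ks$. Hence $\|f_\mu-f_{\mu'}\|_\infty\le L_1\sqrt{ks}$. Since $s\le2\Hc(\mu)/d$, the first two bounds follow with Lemma~\ref{lem:score}. Furthermore,
\[
 \Jc^0(\mu)+\kappa\Hc(\mu)\ge\Jc^0(\mu')+\kappa\Ent(\mu')+\frac{\kappa d}2s-C_0L_1\sqrt{ks}.
\]
Minimizing the last two terms over $s\ge0$ proves \eqref{eq:gap}.

(ii) We have $\|f_\mu-f_{\mu'}\|_\infty\le\max\{L_0,L_1\}\|\mu-\mu'\|_{\rm BL}$. Apply Theorem~\ref{thm:two} with $L\ge C_0\max\{L_0,L_1\}/\kappa$ and error $\varepsilon/\kappa$, and use Lemma~\ref{lem:score}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learned}]
We begin with relative entropy. Let $\chi_\mu$ be the first variation of $\Jc^0$ along mixtures. By \cite[Proposition~17]{malo}, $\chi_\mu(x)$ is the integral of $\psi(y,a,x)$ times a bounded advantage function against the discounted state--action occupation measure. The resolvent identity shows that this measure and the advantage are Lipschitz in the score. Hence $\|\chi_\mu\|_\infty\le C$ and $\|\chi_\mu-\chi_\Gamma\|_\infty\le C\|\mu-\Gamma\|_{\rm TV}$. Here and below, constants depend only on the task constants.

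A minimizer $\mu$ of $\Jc^0+\kappa\Ent$ exists by compactness. Differentiating along mixtures shows that it also minimizes $\mu'\mapsto\int\chi_\mu\,d\mu'+\kappa\Ent(\mu')$. Its density relative to $\Gamma$ is therefore proportional to $e^{-\chi_\mu/\kappa}$. For large $\kappa$ this density is $1-(\chi_\Gamma-\int\chi_\Gamma\,d\Gamma)/\kappa+O(\kappa^{-2})$, uniformly in $x$. With $v=\Var_\Gamma\chi_\Gamma$, we obtain
\begin{equation}\label{eq:expansion}
 g(\Ent,\kappa)=\frac v\kappa+O(\kappa^{-2}),\qquad
 \Jc^0(\Gamma)-J(\Ent,\kappa)=\frac v{2\kappa}+O(\kappa^{-2}).
\end{equation}
The estimates extend to smaller $\kappa$ because $\Jc^0$ is bounded.

Now let $\mu^*$ minimize $\Jc^0+\kappa\Hc$, and write $g=g(\Hc,\kappa)$. We apply Proposition~\ref{prop:triangular} to this objective and to $\Hc$:
\[
 g-\kappa\Hc(\mu^*)\ge(\kappa-C_*)\Kc(\mu^*),\qquad \Hc(\mu^*)\ge\Kc(\mu^*).
\]
Thus $g\ge2\bar\kappa\Kc(\mu^*)$, where $\bar\kappa=\kappa-C_*/2\in[\kappa/2,\kappa]$. It follows that
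\[
 g\le2\bigl[g-\bar\kappa\Kc(\mu^*)\bigr]\le2\bigl[\Jc^0(\Gamma)-J(\Kc,\bar\kappa)\bigr].
\]
Both claims follow from Corollary~\ref{cor:objective} for $\Kc$, from \eqref{eq:expansion}, and from $1/\bar\kappa=1/\kappa+O(\kappa^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) The upper bound is \eqref{eq:gap}, with $C_0=\sqrt2\,m$. As in the preceding proof, a minimizer $\mu$ of $\Jc^0+\kappa\Ent$ has density proportional to $e^{t\varphi}$, where $t=DS'(\int\varphi\,d\mu)/\kappa$. Since $|\varphi|\le1$, we have $D/(6\kappa)\le t\le D/(4\kappa)$ and $\Ent(\mu)\le t^2/2$. Integration by parts gives
\[
 \int|x|^2d\mu-d=t\int\langle x,\nabla\varphi\rangle\,d\mu,\qquad
 \langle x,\nabla\varphi\rangle=\frac{|Px|^2}{\sqrt{1+|Px|^2}\,\cosh^2R}\ge0.
\]
On the set $\{k\le|Px|^2\le k+\sqrt k\}$, the last expression is at least $c\sqrt k$. This set has positive $\Gamma$-measure for each $k$, and by the central limit theorem its measure is bounded below uniformly in $k$. For $t\le1$, the density of $\mu$ relative to $\Gamma$ is at least $e^{-2}$. By \eqref{eq:difference}, we conclude that $dz\ge c't\sqrt k$ once $t$ is below an absolute constant. Hence
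\[
 J(\Ent,\kappa)-J(\Hc_*,\kappa)\ge\kappa\bigl[\Ent(\mu)-\Hc_*(\mu)\bigr]\ge\frac{\kappa dz^2}2\ge c''\frac{m^2}\kappa\,\frac kd.
\]

(ii) Fix a small $\delta>0$. Put $s=D/(4\kappa)$ and $\mu_s=N(0,(1+s/\sqrt d)^2I)$. Theorem~\ref{thm:gauss} gives $\Hc_*(\mu_s)=s^2/2$. As $d\to\infty$, the law of $R$ converges to that of $Z\sim N(0,\frac12)$ under $\Gamma$, and to that of $Z+s$ under $\mu_s$. Hence
\[
 \int\varphi\,d\Gamma\to0,\qquad \int\varphi\,d\mu_s\to\xi s+O(s^2),\qquad \xi=\E\cosh^{-2}(Z/L_0).
\]
Since $S'(0)=1/4$, the quantity $\Jc^0(\Gamma)-\Jc^0(\mu_s)-\kappa\Hc_*(\mu_s)$ tends to $(2\xi-1)D^2/(32\kappa)+O(\kappa^{-2})$. Choose $L_0$ so large that $2\xi-1>1-\delta$. For large $\kappa$ and then large $d$,
\begin{equation}\label{eq:stargain}
 \Jc^0(\Gamma)-J(\Hc_*,\kappa)\ge(1-\delta)\frac{D^2}{32\kappa}.
\end{equation}

Write $g=g(\Hc_*,\kappa)$. The functional $\Jc^0$ is $D/4$-Lipschitz in $W_2$, and $\Hc_*\ge\Kc\ge\frac12W_2^2(\cdot,\Gamma)$. The left side of \eqref{eq:stargain} is therefore at most $g-8\kappa g^2/D^2$. Solving the quadratic inequality gives
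\[
 g(\Hc_*,\kappa)\ge(1-\sqrt\delta)\frac{D^2}{16\kappa}.
\]
On the other hand, $v\le(D/4)^2\Var_\Gamma\varphi$, and $\limsup_d\Var_\Gamma\varphi\le1/2$. For large $\kappa$ and $d$, \eqref{eq:expansion} gives
\[
 \Jc^0(\Gamma)-J(\Ent,\theta\kappa)\le(1+\delta)\frac{D^2}{64\theta\kappa},\qquad
 g(\Ent,\kappa)\le(1+\delta)\frac{D^2}{32\kappa}.
\]
Since $\theta>1/2$, both claims follow when $\delta$ is small enough.
\end{proof}

\end{document}
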